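\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\tF}{\tilde F}
\newcommand{\tD}{\tilde D}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\loo}{\textsc{Loo}}
\newcommand{\Block}{\textsc{Block}}
\newcommand{\Solve}{\textsc{Solve}}

\begin{document}

\title{Stochastic Frank-Wolfe with ``Frozen'' Perturbations:\\ Linear Constraints and Zero-Sum Games in $\tilde O(n/\varepsilon)$ Row Operations}
\author{Claude}
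\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ linear constraints are to be satisfied to within $\varepsilon$ over a convex set that is accessible only through a linear optimization oracle. The multiplicative weights method does this with $O(\varepsilon^{-2}\log n)$ oracle calls, which is optimal, and it works through all $n$ constraints at every call. Known methods with a better dependence on $\varepsilon$ need a stronger oracle or special geometry, or they pay for the dimension. We present a stochastic Frank-Wolfe method that keeps the $O(\varepsilon^{-2}\log n)$ oracle calls and reduces the number of operations on individual constraints from $\tilde O(n/\varepsilon^2)$ to $\tilde O(n/\varepsilon)$, for every compact convex set in every dimension. The same bounds hold for zero-sum games with a best-response oracle, and more generally for loss minimization with linear prediction and arbitrary convex losses, which may be non-smooth or infinite-valued. The main tool is a lemma showing that $\tilde O(1/\varepsilon)$ Gaussian perturbations of the oracle, drawn once and reused, make it insensitive to the error caused by sampling rows, at all dual points at once. We also show that randomization is necessary: a deterministic method in the same model needs $\Omega(n/\varepsilon^2)$ row operations unless it makes $\Omega(n)$ oracle calls.
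\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:primal}
\mathrm{(P):}\qquad P^*:=\min_{\beta\in\RR^p}\ P(\beta):=\sum_{j=1}^n l_j(x_j^T\beta)+R(\beta)\ .
\end{equation}
This is the model of loss minimization with ``linear prediction'' of Lu and Freund \cite{lufreund}, with their factor $1/n$ absorbed into the losses. Their losses are smooth. Ours need only be convex and may take the value $+\infty$, so that a sample can also be a constraint. We write $X\in\RR^{n\times p}$ for the matrix with rows $x_j^T$, and $L(r):=\sum_j l_j(r_j)$.\medskip

\begin{ass}\label{ass:main} The data of (P) satisfy the following conditions.
\begin{enumerate}
\item $R(\cdot)$ is closed, proper and convex, with bounded domain. A linear optimization oracle $\loo(d)$ returns a minimizer of $d^T\beta+R(\beta)$ for any $d\in\RR^p$.
\item A number $M>0$ is known such that $|x_j^T\beta|\le M$ for all $j$ and all $\beta\in\dom R$.
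\item Each $l_j(\cdot)$ is closed, proper and convex, with domain in $[-M,M]$. The sum of $l_j(\cdot)$ and a strictly convex univariate quadratic can be minimized easily.
\end{enumerate}
\end{ass}

Restricting a loss to $[-M,M]$ does not change (P). No norm on $\RR^p$ appears in these conditions, and they are invariant under linear changes of the variable $\beta$.

We count two resources: oracle calls and {\em row operations}. A row operation is the evaluation of one inner product $x_j^T\beta$, or the addition of a multiple of one row $x_j$ to a vector. A full product with $X$ or $X^T$ thus costs $n$ row operations.

Since the losses may be infinite, we let the predicted values be slightly inexact. For a penalty parameter $\Lambda>0$ and $r\in\RR^n$, put
\begin{equation}\label{eq:penalty}
P_\Lambda(\beta,r):=L(r)+R(\beta)+\Lambda\|X\beta-r\|_\infty\ .
\end{equation}
The goal is a pair with $P_\Lambda(\beta,r)\le P^*+\varepsilon\Lambda M$. The error is measured in the maximum norm, so every one of the $n$ rows is controlled.

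\subsection{Examples in Optimization, Games and Learning}

\begin{exam}\label{ex:feas} {\bf Linear constraints over an oracle set \cite{pst,ahk}.} Let $Q$ be a compact convex set over which linear optimization is easy, and suppose that some $\beta\in Q$ satisfies $x_j^T\beta\in I_j$ for given closed intervals $I_1,\dots,I_n$. Take $R(\cdot)$ and $l_j(\cdot)$ to be the indicator functions of $Q$ and $I_j\cap[-M,M]$. Then $P^*=0$, and $P_1(\beta,r)$ bounds the largest violation of a constraint. This is the setting of Lagrangian relaxation, where $M$ is called the width.
\end{exam}\medskip

\begin{exam}\label{ex:game} {\bf Zero-sum games with a best-response oracle \cite{fs}.} In the problem
\begin{equation}\label{eq:game}
\min_\beta\ \Gamma(\beta):=\max_{j} x_j^T\beta+R(\beta)\ ,
\end{equation}
one player has $n$ pure strategies and the other is accessible only through best responses. Instances include maximum-margin classification and $\ell_\infty$ regression over a convex class of predictors, and the search for a random matching or spanning tree that hedges against $n$ cost scenarios. Adding one scalar variable brings \eqref{eq:game} to the form (P); see Corollary \ref{cor:game}.
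\end{exam}\medskip

\begin{exam}\label{ex:erm} {\bf Non-smooth empirical risk minimization.} Let each $l_j(\cdot)$ be $1/n$ times a $G$-Lipschitz convex loss on $[-M,M]$, such as the hinge, absolute or quantile loss. Then $P(\beta)\le P_G(\beta,r)$ for every $r$.
\end{exam}

\subsection{Stochastic Frank-Wolfe with Frozen Perturbations}

We describe and analyze the method for $M=\Lambda=1$. The general case reduces to this one upon replacing $x_j$, $l_j(\cdot)$ and $R(\cdot)$ by $x_j/M$, $l_j(M\,\cdot)/(\Lambda M)$ and $R(\cdot)/(\Lambda M)$.

The method has positive integer parameters $K,J,N$ and a noise level $\rho\in(0,1]$. We set
$$
\lambda:=\frac1K\ ,\qquad a_k:=\frac{k}{4K}\ ,\qquad A_k:=\sum_{i=1}^k a_i=\frac{k(k+1)}{8K}\ .
$$
Given $y\in\RR^n$ and a positive probability vector $\pi$, define the smoothed losses
\begin{equation}\label{eq:phi}
\varphi_j(s_j):=\min_{r_j}\Big\{l_j(r_j)+y_j(s_j-r_j)+\tfrac{\lambda\pi_j}{2}(s_j-r_j)^2\Big\}\ ,\qquad \varphi(s):=\sum_{j=1}^n\varphi_j(s_j)\ ,
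\end{equation}
and let $r(s)$ be the vector of minimizers. Each $\varphi_j(\cdot)$ is convex with a $\lambda\pi_j$-Lipschitz derivative (Appendix \ref{app:envelope}). With $\circ$ denoting the coordinatewise product,
\begin{equation}\label{eq:gradphi}
\nabla\varphi(s)=y+\lambda\,\pi\circ(s-r(s))\ .
\end{equation}
Algorithm \ref{al:outer} states the method, and Algorithm \ref{al:inner} is its Frank-Wolfe subroutine.

\begin{algorithm}[t]
\caption{Stochastic Frank-Wolfe with Frozen Perturbations}\label{al:outer}
\begin{algorithmic}
\STATE {\bf Initialize.} Draw independent $\zeta^1,\dots,\zeta^N\sim\mathcal N(0,\rho^2I_n)$ and store the vectors $X^T\zeta^i$. Set $S^0=w^0=0\in\RR^n$.\smallskip
\FOR{$k=1,\dots,K$}
\STATE {\bf Weights:} $Z\gets\sum_j\cosh S_j^{k-1}$, \ $\pi^k_j\gets Z^{-1}\cosh S_j^{k-1}$, \ $z^k_j\gets Z^{-1}\sinh S_j^{k-1}$
\STATE {\bf Center:} $y^k\gets(A_{k-1}w^{k-1}+a_kz^k)/A_k$; define $\varphi(\cdot)$ and $r(\cdot)$ from $(y^k,\pi^k)$ by \eqref{eq:phi}
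\STATE {\bf Subproblem:} $\beta^k\gets\Solve(y^k,\pi^k)$
\STATE {\bf Residual:} $r^k\gets r(X\beta^k)$, \ $g^k\gets X\beta^k-r^k$
\STATE {\bf Dual update:} $w^k\gets y^k+\lambda\,\pi^k\circ g^k$, \ $S^k\gets S^{k-1}+a_kg^k$
\ENDFOR\smallskip
\STATE {\bf Output} $\bar\beta=A_K^{-1}\sum_ka_k\beta^k$, \ $\bar r=A_K^{-1}\sum_ka_kr^k$, \ and $w^K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The subroutine $\Solve(y,\pi)$}\label{al:inner}
\begin{algorithmic}
\STATE Choose $i$ uniformly in $\{1,\dots,N\}$ and set $\beta\gets\loo(X^Ty+X^T\zeta^i)$.
\FOR{epochs $\nu=1,\dots,J$}
\STATE $T\gets2^\nu$, \quad $v\gets\Block\big(\nu,\ \beta,\ X^T\nabla\varphi(X\beta)\big)$, \quad $\beta\gets(\beta+2v)/3$
\ENDFOR
\STATE {\bf Return} $\beta$.\bigskip

\STATE {\bf Procedure} $\Block(\ell,\beta,d)$
\STATE \quad If $\ell=0$, choose $i$ uniformly in $\{1,\dots,N\}$ and return $\loo(d+X^T\zeta^i)$. Otherwise set
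$$
\tau=2^{\ell-1}\ ,\qquad b_\ell=\frac T4\Big(1+\frac\ell J\Big)\ ,\qquad \theta=\frac{144J^2\lambda\tau}{\rho T}\ .
$$
\STATE \quad {\bf First half:} $v'\gets\Block(\ell-1,\beta,d)$
\STATE \quad {\bf Frank-Wolfe step:} $\beta'\gets(b_\ell\beta+\tau v')/(b_\ell+\tau)$
\STATE \quad {\bf Sample rows:} put each $j$ in $\mathcal I$ independently with probability $q_j=\min\{1,\theta\pi_j\}$
\STATE \quad {\bf Substitute gradient:} $d'\gets d+\sum_{j\in\mathcal I}q_j^{-1}\big(\dot\varphi_j(x_j^T\beta')-\dot\varphi_j(x_j^T\beta)\big)x_j$
\STATE \quad {\bf Second half:} $v''\gets\Block(\ell-1,\beta',d')$
\STATE \quad {\bf Return} $(v'+v'')/2$.
\end{algorithmic}
\end{algorithm}

For accuracy $\varepsilon$, each of $K$, $2^J$ and $N$ is about $1/\varepsilon$, and $\rho$ is about $\varepsilon/n$. The method has three layers.

The outer layer is an accelerated augmented Lagrangian method. It combines a multiplicative weights step, which produces $z^k$ in the unit $\ell_1$ ball, with a proximal step whose metric is given by the current weights $\pi^k$. Each subproblem needs about $1/\varepsilon$ oracle calls. With exact gradients the total cost would therefore still be about $n/\varepsilon^2$ row operations. The task is to solve a subproblem in $\tilde O(n)$ row operations.

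The middle layer arranges the oracle calls at the leaves of a binary tree. As in \cite{lufreund}, the oracle receives a substitute gradient that is updated on a few sampled rows. A node with $2\tau$ leaves below it samples $\tilde O(n\tau/T)$ rows, so each level of the tree costs $\tilde O(n)$. The numbers $b_\ell$ increase slowly with $\ell$. Consequently the step taken after a block is a little shorter than the steps taken inside it. This shortening earns a surplus in the analysis at every level, and the surplus pays for the variance of the sample.

The inner layer explains why variance is all that must be paid for. Over a general convex set, an oracle can fit the sampled rows and ignore the others. Gaussian noise added to the row weights hides which rows were sampled. But a fresh noise vector $\zeta$ costs $n$ row operations, because the oracle needs $X^T\zeta$, and this would cancel the saving. We therefore draw $N$ noise vectors once and reuse them throughout. The iterates then depend on the noise, and Lemma \ref{lem:frozen} shows that this does little harm.

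\subsection{Related literature}

{\bf Stochastic Frank-Wolfe methods.} For an average of $\gamma$-smooth losses, Lu and Freund \cite{lufreund} reach absolute accuracy $\varepsilon$ with $O(n\gamma M^2/\varepsilon)$ row operations and as many oracle calls. They point out that this only matches the work of the deterministic method. N\'egiar et al.\ \cite{negiar} replace $n$ in the leading term by a data-dependent quantity that equals $n$ in the worst case. After smoothing, these methods solve Example \ref{ex:erm} in $O(n/\varepsilon^2)$ row operations, as do deterministic dual subgradient methods \cite{cjn,bach}. Other projection-free methods \cite{hazanluo,lanzhou,moles,dresdner,sarah} have bounds in terms of Euclidean diameters and Lipschitz constants. These bounds can be better than ours when the geometry is close to Euclidean. In general, however, the product of the diameter and the largest row norm can exceed $M$ by a factor of order $\sqrt p$ in every choice of coordinates.

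{\bf Multiplicative weights and matrix games.} For Examples \ref{ex:feas} and \ref{ex:game}, the standard method makes $O(\varepsilon^{-2}\log n)$ oracle calls and $O(n\varepsilon^{-2}\log n)$ row operations \cite{pst,fs,ahk}. Klein and Young \cite{kleinyoung} show that this many calls are needed by methods that output a convex combination of oracle answers, once $n$ exceeds a fixed power of $1/\varepsilon$. Methods with $\tilde O(1/\varepsilon)$ iterations minimize nonlinear functions over the feasible set, and rely on its geometry or on the structure of $X$ \cite{nesterov,nemirovski,bienstock,sherman}. For the simplex and the Euclidean ball there are faster sampling methods \cite{gk,chw,cjst}, and $\tilde O(\varepsilon^{-2/3})$ matrix-vector products suffice \cite{kos}. Cutting-plane methods have a cost polynomial in the dimension. For a general set given by an oracle, we know of no earlier method that improves on $n/\varepsilon^2$ row operations without such a dependence.

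{\bf Perturbation, acceleration and variance reduction.} Perturbing a linear optimization oracle goes back to online learning \cite{kv}, and the smoothing effect of Gaussian noise is studied in \cite{dbw,alst}. The closest work in this direction is that of Dubois-Taine et al.\ \cite{dubois}, who perturb the oracle and accelerate in the dual in order to parallelize Frank-Wolfe. They use fresh perturbations and full gradients. The idea that noise limits overfitting to a sample is familiar from adaptive data analysis \cite{russozou}. Our outer loop follows the accelerated proximal point method of G\"uler \cite{guler}, coupled with a mirror step in the manner of \cite{coupling}. Nested gradient estimators appear in \cite{snvrg}, and binary-tree estimators for Frank-Wolfe in \cite{asi}. Taking several steps and then partly retracting them is the device of the Lookahead method \cite{lookahead}.

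\subsection{Contributions}

\begin{enumerate}
\item Under Assumption \ref{ass:main} alone, Algorithm \ref{al:outer} attains an expected duality gap of at most $\varepsilon\Lambda M$ with $O(\varepsilon^{-2}\log 2n)$ oracle calls and $O(n\varepsilon^{-1}\log^4(2n/\varepsilon))$ expected row operations (Theorem \ref{thm:main} and Corollary \ref{cor:complexity}). Up to logarithms, the $n/\varepsilon$ row count of \cite{lufreund} thus holds with no smoothness at all.

\item For linear constraints and zero-sum games, this reduces the row operations of the multiplicative weights method by a factor of nearly $1/\varepsilon$, with the same order of oracle calls (Section \ref{sec:consequences}).

\item We prove that averaging $N$ fixed Gaussian shifts of any $\ell_1$-Lipschitz concave function makes it smooth with respect to sampling noise, uniformly, up to an error of order $1/N$ times the size of the shifts, ignoring logarithms (Lemma \ref{lem:frozen}).

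\item A deterministic method that makes at most $n/8$ oracle calls needs $\Omega(n/\varepsilon^2)$ row operations when $n\ge2/\varepsilon^2$ (Theorem \ref{thm:lower}). In this model, stochastic Frank-Wolfe is therefore faster than every such deterministic method by a power of $\varepsilon$.
\end{enumerate}

\subsection{Notation}

For a probability vector $\pi$ we write $\langle g,h\rangle_\pi:=\sum_j\pi_jg_jh_j$ and $\|g\|_\pi^2:=\langle g,g\rangle_\pi$. A dot denotes the derivative of a univariate function, $e_j$ is a unit coordinate vector, and $\mathbf 1$ is the vector of ones. The Bregman distance of $\varphi(\cdot)$ is $B(s,s'):=\varphi(s)-\varphi(s')-\nabla\varphi(s')^T(s-s')$. The notation $\tilde O(\cdot)$ hides powers of $\log(2n/\varepsilon)$. Every random choice in Algorithm \ref{al:inner} uses fresh randomness.

\section{The dual problem, and its smoothing by frozen perturbations}\label{sec:dual}

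Define
$$
F(w):=\min_\beta\{w^TX\beta+R(\beta)\}\ ,\qquad H(w):=\min_r\{L(r)-w^Tr\}\ .
$$
The dual of (P) is
\begin{equation}\label{eq:dual}
\mathrm{(D):}\qquad \sup_{w\in\RR^n}\ D(w):=F(w)+H(w)\ ,
\end{equation}
and taking $r=X\beta$ shows that $D(w)\le P^*$ for every $w$. With $M=1$, both $F(\cdot)$ and $H(\cdot)$ are concave and have a supergradient in $[-1,1]^n$ at every point. In particular they are $1$-Lipschitz in the $\ell_1$ norm.

A call to the oracle with a randomly chosen stored perturbation is a stochastic oracle for the function $\tF(\cdot)$ below:
$$
\tF(w):=\frac1N\sum_{i=1}^NF(w+\zeta^i)\ ,\qquad \tD(w):=\tF(w)+H(w)\ .
$$
With $\bar\zeta:=\frac1N\sum_i\|\zeta^i\|_1$ we have
\begin{equation}\label{eq:bias}
|\tD(w)-D(w)|\le\bar\zeta\quad\text{for all }w\ ,\qquad \EE\,\bar\zeta\le n\rho\ .
\end{equation}

Sampling rows adds to $w$ a noise vector of the form $c\circ(\chi-q)$, where the $\chi_j$ are independent Bernoulli variables with means $q_j$. Its total variance is $\sigma^2(c,q):=\sum_jc_j^2q_j(1-q_j)$. For a smooth function, the expected loss from such noise would be proportional to the variance. The following random variable measures how far $\tF(\cdot)$ is from this behavior:
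\begin{equation}\label{eq:eta}
\eta:=\sup_{\|w\|_\infty\le3,\ \|c\|_\infty\le\rho,\ q\in[0,1]^n}\Big\{\tF(w)-\EE_\chi\tF\big(w+c\circ(\chi-q)\big)-\frac9\rho\,\sigma^2(c,q)\Big\}\ .
\end{equation}
It depends only on $\zeta^1,\dots,\zeta^N$, and $c=0$ shows that $\eta\ge0$.\medskip

\begin{lem}\label{lem:frozen} {\bf (Frozen Perturbation Lemma)} It holds that
$$
\EE\,\eta\ \le\ \frac{n\rho}{N}\Big(22+3\ln\frac N\rho\Big)\ .
$$
\end{lem}

The rate $1/N$ is what matters here. Comparing $\tF(\cdot)$ uniformly with its expectation would give only $1/\sqrt N$. That would require about $1/\varepsilon^2$ stored vectors, and forming them would cost $n/\varepsilon^2$ row operations. The better rate comes from the following exponential inequality.\medskip

\begin{prop}\label{prop:mgf} Let $\zeta\sim\mathcal N(0,\rho^2I_n)$. Let $\xi$ be independent of $\zeta$, with independent coordinates of mean zero that satisfy $|\xi_j|\le\rho$. Then for every fixed $w$,
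$$
\EE\exp\Big(\frac{F(w+\zeta)-F(w+\zeta+\xi)}{\rho}\Big)\ \le\ \exp\Big(\frac{9\,\EE\|\xi\|_2^2}{\rho^2}\Big)\ .
$$
\end{prop}

{\bf Proof.} Replacing $F(\cdot)$ by $F(w+\rho\,\cdot)/\rho$, which is again concave with supergradients in $[-1,1]^n$, we may take $w=0$ and $\rho=1$. Let $\gamma_n(\cdot)$ be the standard Gaussian density. The substitution $u=\zeta+\xi$ turns the left side into
$$
\int\EE_\xi\Big[\gamma_n(u-\xi)\,e^{F(u-\xi)-F(u)}\Big]\,du\ .
$$
Fix $u$, and let $h\in[-1,1]^n$ be a supergradient of $F(\cdot)$ at $u$. Then $F(u-\xi)-F(u)\le-h^T\xi$, and also $\gamma_n(u-\xi)\le\gamma_n(u)e^{u^T\xi}$. The vector $h$ does not depend on $\xi$, so the integrand is at most
$$
\gamma_n(u)\prod_{j=1}^n\EE\,e^{(u_j-h_j)\xi_j}\ \le\ \gamma_n(u)\prod_{j=1}^n\big(1+e^{|u_j|+1}\,\EE\xi_j^2\big)\ .
$$
The last inequality follows from the exponential series, since $\EE\xi_j=0$ and $|\EE\xi_j^m|\le\EE\xi_j^2$ for $m\ge2$. Finally we integrate over $u$, using $\int\gamma_1(t)e^{|t|+1}dt\le2e^{3/2}\le9$. \qed

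{\bf Proof of Lemma \ref{lem:frozen}.} Let $U(w,c,q)$ be the expression in braces in \eqref{eq:eta}. Fix $(w,c,q)$, put $\xi=c\circ(\chi-q)$, and let $Y(\zeta):=F(w+\zeta)-\EE_\chi F(w+\zeta+\xi)$. Jensen's inequality and Proposition \ref{prop:mgf} give $\EE\,e^{Y(\zeta)/\rho}\le e^{9\sigma^2(c,q)/\rho^2}$. Since the $\zeta^i$ are independent,
$$
\EE\exp\big(NU(w,c,q)/\rho\big)\le1\ .
$$
Hence for any fixed finite set $\mathcal G$ of triples,
\begin{equation}\label{eq:finite}
\EE\max_{\mathcal G}U\ \le\ \frac\rho N\ln\EE\sum_{\mathcal G}e^{NU/\rho}\ \le\ \frac\rho N\ln|\mathcal G|\ .
\end{equation}
Let $\mathcal G$ consist of the admissible triples in which all $w_j$ and $c_j$ are multiples of $\rho/N$ and all $q_j$ are multiples of $1/N$. Then $|\mathcal G|\le(42N^3/\rho)^n$, so that $\ln|\mathcal G|\le n(4+3\ln(N/\rho))$.

It remains to bound the rounding error. The function $U$ is $2$-Lipschitz in each $w_j$. It is $5$-Lipschitz in each $c_j$, because $\EE|\chi_j-q_j|\le1/2$ and the variance term contributes at most $9/2$. It is $11\rho$-Lipschitz in each $q_j$: coupling Bernoulli variables with means $q_j$ and $q_j'$ so that they differ with probability $|q_j-q_j'|$ gives $2\rho$, and the variance term contributes at most $9\rho$. Rounding a triple to $\mathcal G$ therefore changes $U$ by at most $18n\rho/N$. Adding this to \eqref{eq:finite} proves the lemma. \qed

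\section{Convergence Guarantees}\label{sec:convergence}

Our main result bounds the expected duality gap.\medskip

\begin{thm}\label{thm:main} Let Assumption \ref{ass:main} hold with $M=1$. The output of Algorithm \ref{al:outer} satisfies
\begin{equation}\label{eq:main}
\EE\big[P_1(\bar\beta,\bar r)-D(w^K)\big]\ \le\ \frac{8\ln(2n)+4}{K}+\frac{256}{2^J}+2n\rho+\frac{8Kn\rho}{N}\Big(22+3\ln\frac N\rho\Big)\ .
\end{equation}
The algorithm makes fewer than $2^{J+1}K$ oracle calls. Its expected number of row operations is at most
$$
nN+2nK(J+1)+216J^4/\rho\ .
$$
\end{thm}\medskip

\begin{cor}\label{cor:complexity} Let Assumption \ref{ass:main} hold, and let $\Lambda>0$ and $\varepsilon\in(0,1]$. One can compute $\bar\beta$, $\bar r$ and $w$ with
$\EE[P_\Lambda(\bar\beta,\bar r)-D(w)]\le\varepsilon\Lambda M$ using
$$
O\Big(\frac{\ln(2n)}{\varepsilon^2}\Big)\ \text{oracle calls}\qquad\text{and}\qquad O\Big(\frac n\varepsilon\Big[\ln(2n)\ln\frac{2n}\varepsilon+\ln^4\frac2\varepsilon\Big]\Big)\ \text{expected row operations.}
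$$
The implied constants are absolute.
\end{cor}

{\bf Proof.} Rescale to $M=\Lambda=1$. Take $K=\lceil(32\ln(2n)+16)/\varepsilon\rceil$, $J=\lceil\log_2(1024/\varepsilon)\rceil$ and $\rho=\varepsilon/(8n)$. Let $N$ be the least positive integer with $N\ge4K(22+3\ln(N/\rho))$, so that $N=O(K\ln(2n/\varepsilon))$. Each term on the right of \eqref{eq:main} is then at most $\varepsilon/4$. In the original scaling the dual point is $w=\Lambda w^K$. \qed\medskip

\begin{rem}\label{rem:time} The remaining work is of lower order: $O(1)$ vector operations in $\RR^p$ per oracle call, $O(1)$ univariate minimizations per row operation, and the sampling described in Appendix \ref{app:sampling}. If a univariate minimization takes constant time and an oracle call takes time $\mathcal T\ge p$, the expected running time is $\tilde O(np/\varepsilon+\mathcal T/\varepsilon^2)$. For dense $X$, the multiplicative weights method takes $\tilde O((np+\mathcal T)/\varepsilon^2)$. Our method stores $N+O(J)$ vectors in $\RR^p$.
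\end{rem}

We prepare for the proof of Theorem \ref{thm:main} with five propositions about a single call $\Solve(y,\pi)$. In them, expectations are conditional on $\zeta^1,\dots,\zeta^N$ and on everything that precedes the call. The first describes the exact solution of the perturbed subproblem.\medskip

\begin{prop}\label{prop:saddle} There is $s_*\in[-1,1]^n$ that is a supergradient of $\tF(\cdot)$ at $w_*:=\nabla\varphi(s_*)$. Moreover $\|w_*\|_1\le3$. With $g(s):=s-r(s)$ and $g_*:=g(s_*)$, every $s$ satisfies
\begin{equation}\label{eq:bregman}
B(s,s_*)=\big[L(r(s))-w_*^Tr(s)-H(w_*)\big]+\tfrac\lambda2\|g(s)-g_*\|_\pi^2\ .
\end{equation}
\end{prop}

{\bf Proof.} The function
$$
(v^1,\dots,v^N)\ \mapsto\ \varphi\Big(\frac1N\sum_iXv^i\Big)+\frac1N\sum_i\big[(\zeta^i)^TXv^i+R(v^i)\big]
$$
is closed, proper and convex with bounded domain, so it has a minimizer. Put $s_*=\frac1N\sum_iXv^i$ at that minimizer. By first-order optimality, $v^i$ attains the minimum that defines $F(w_*+\zeta^i)$. Thus $Xv^i$ is a supergradient of $F(\cdot)$ at $w_*+\zeta^i$, and averaging gives the first claim.

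By \eqref{eq:gradphi}, $\|\nabla\varphi(s)-y\|_1\le2\lambda$ for $s\in[-1,1]^n$. In Algorithm \ref{al:outer} we have $w^k=\nabla\varphi(X\beta^k)$ and $\|z^k\|_1\le1$. Induction gives $\|y^k\|_1\le1+2\lambda(k-1)$, and hence $\|w_*\|_1\le1+2\lambda K=3$.

For \eqref{eq:bregman}, write $r=r(s)$, $r_*=r(s_*)$ and $g=g(s)$. Expanding the quadratic in \eqref{eq:phi} about $g_*$ gives
$$
\varphi(s)-\varphi(s_*)=L(r)-L(r_*)+w_*^T(g-g_*)+\tfrac\lambda2\|g-g_*\|_\pi^2\ .
$$
Subtract $w_*^T(s-s_*)$ from both sides. The optimality condition in \eqref{eq:phi} says that $w_*\in\partial L(r_*)$, so $L(r_*)-w_*^Tr_*=H(w_*)$, and \eqref{eq:bregman} follows. \qed

Let $\psi(s):=B(s,s_*)$. This function is convex and nonnegative, vanishes at $s_*$, and has the same Bregman distance as $\varphi(\cdot)$. For $b,\tau>0$ define
$$
V_b(s,h,\tau):=(b+\tau)\,\psi\Big(\frac{bs+\tau h}{b+\tau}\Big)-b\,\psi(s)\ .
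$$
The next proposition quantifies the surplus earned by shortening a step.\medskip

\begin{prop}\label{prop:retract} Let $0<b'\le b$ and $s'=(bs+\tau h)/(b+\tau)$. Then
$$
V_b(s,h,\tau)+(b-b')B(s,s')\le V_{b'}(s,h,\tau)\ .
$$
\end{prop}

{\bf Proof.} Adding an affine function to $\psi(\cdot)$ changes $V_b$ and $V_{b'}$ by the same amount. We may therefore replace $\psi(\cdot)$ by $B(\cdot,s')$. After this replacement, $V_b=-bB(s,s')$ and $V_{b'}\ge-b'B(s,s')$. \qed

Now fix an epoch, of length $T=2^\nu$. We call an invocation of $\Block$ a {\em node} if $\ell\ge1$ and a {\em leaf} if $\ell=0$. At a node we write $s=X\beta$ and $s'=X\beta'$, and we let $\mathcal B$ be the sum of $B(s,s')$ over the nodes of the epoch. At leaf $t\in\{1,\dots,T\}$, let $\beta_t$ be the argument and $v_t$ the oracle answer, and put
$$
s_t:=X\beta_t\ ,\qquad h_t:=Xv_t\ ,\qquad w_t:=\nabla\varphi(s_t)\ .
$$
All primal points are convex combinations of oracle answers, so $s,s',s_t,h_t\in[-1,1]^n$.\medskip

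\begin{prop}\label{prop:tree} If the epoch starts at $\beta^-$ and ends at $\beta^+$, then for every outcome of the random choices,
$$
\frac{3T}2\psi(X\beta^+)-\frac T2\psi(X\beta^-)+\frac{T}{4J}\,\mathcal B\ \le\ \sum_{t=1}^T(w_t-w_*)^T(h_t-s_*)+8\lambda\ .
$$
\end{prop}

{\bf Proof.} Consider a node at level $\ell$, and put $h'=Xv'$ and $h''=Xv''$. The definition of $V$ gives the identity
$$
V_{b_\ell}\big(s,\tfrac12(h'+h''),2\tau\big)=V_{b_\ell}(s,h',\tau)+V_{b_\ell+\tau}(s',h'',\tau)\ .
$$
Set $b_0:=T/4$, so that $b_\ell-b_{\ell-1}=T/(4J)$ for all $\ell\ge1$. Applying Proposition \ref{prop:retract} to both terms on the right yields
$$
V_{b_\ell}\big(s,\tfrac12(h'+h''),2\tau\big)+\frac T{4J}B(s,s')\ \le\ V_{b_{\ell-1}}(s,h',\tau)+V_{b_{\ell-1}}(s',h'',\tau)\ .
$$
The two terms on the right are the corresponding quantities for the two children of the node, so these inequalities telescope over the tree. At the root we have $b_\nu\le T/2$, and one more use of Proposition \ref{prop:retract} gives
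$$
V_{T/2}\Big(X\beta^-,\frac1T\sum_th_t,\,T\Big)+\frac T{4J}\,\mathcal B\ \le\ \sum_{t=1}^TV_{b_0}(s_t,h_t,1)\ .
$$
The first term on the left equals $\frac{3T}2\psi(X\beta^+)-\frac T2\psi(X\beta^-)$. For the terms on the right, smoothness and then convexity give
$$
V_{b_0}(s_t,h_t,1)\le\psi(s_t)+\nabla\psi(s_t)^T(h_t-s_t)+\frac{\lambda\|h_t-s_t\|_\pi^2}{2(b_0+1)}\le\nabla\psi(s_t)^T(h_t-s_*)+\frac{8\lambda}T\ ,
$$
where we used $\psi(s_*)=0$. Finally, $\nabla\psi(s_t)=w_t-w_*$. \qed

We turn to the sampling error. At a node, let $\chi_j$ be the indicator of the event $j\in\mathcal I$, and put
$$
\xi_j:=\Big(\frac{\chi_j}{q_j}-1\Big)\big(\dot\varphi_j(s'_j)-\dot\varphi_j(s_j)\big)\ .
$$
The gradient is exact at the root. The substitute gradient at leaf $t$ is therefore $X^T(w_t+\Xi_t)$, where $\Xi_t$ is the sum of the vectors $\xi$ over the nodes that have $t$ in their second half. There are at most $J$ such nodes, and $\EE\,\Xi_t=0$. The next proposition is the only place where $\eta$ enters the analysis of an epoch.\medskip

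\begin{prop}\label{prop:noise} It holds that
$$
\sum_{t=1}^T\EE\big[\tF(w_*)-\tF(w_*+2\Xi_t)\big]\ \le\ \frac T{2J}\,\EE\,\mathcal B+T\eta\ .
$$
\end{prop}

{\bf Proof.} Fix a node and condition on everything before its rows are sampled. Put $\Delta_j:=\dot\varphi_j(s_j')-\dot\varphi_j(s_j)$. Then $2J\xi=c\circ(\chi-q)$, where $c_j=2J\Delta_j/(\theta\pi_j)$ if $q_j<1$ and $c_j=0$ otherwise. Since $|s_j'-s_j|\le2\tau/b_\ell\le8\tau/T$, we have
$$
|c_j|\le\frac{16J\lambda\tau}{\theta T}=\frac{\rho}{9J}\le\rho\ .
$$
By \eqref{eq:cocoercive} in the Appendix,
$$
\frac9\rho\,\sigma^2(c,q)\le\frac{36J^2}{\rho\theta}\sum_j\frac{\Delta_j^2}{\pi_j}\le\frac{72J^2\lambda}{\rho\theta}B(s,s')=\frac T{2\tau}B(s,s')\ .
$$
The triple $(w_*,c,q)$ is admissible in \eqref{eq:eta}. It depends on the $\zeta^i$, but this does not matter, because $\eta$ is a supremum over all triples. Thus
\begin{equation}\label{eq:node}
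\tF(w_*)-\EE_\chi\tF(w_*+2J\xi)\le\frac T{2\tau}B(s,s')+\eta\ .
\end{equation}

The point $w_*+2\Xi_t$ is the average of $J$ points: one point $w_*+2J\xi$ for each node that contributes to $\Xi_t$, and copies of $w_*$ for the rest. Each node contributes to exactly $\tau$ leaves. By concavity,
$$
\sum_{t=1}^T\big[\tF(w_*)-\tF(w_*+2\Xi_t)\big]\le\sum_{\rm nodes}\frac\tau J\big[\tF(w_*)-\tF(w_*+2J\xi)\big]\ .
$$
Now take expectations, apply \eqref{eq:node}, and use $\sum_{\rm nodes}\tau=\nu T/2\le JT$. \qed

To each oracle answer $v$, obtained with the perturbation $\zeta^i$, we attach the affine function
$$
w\ \mapsto\ (w+\zeta^i)^TXv+R(v)\ .
$$
This function lies above $F(w+\zeta^i)$ everywhere. If the query was $X^T(u+\zeta^i)$, the two agree at $w=u$. Each iterate $\beta$ in the main loop of $\Solve$ is a convex combination of oracle answers with deterministic weights, and we attach to it the same combination $m(\cdot)$ of their affine functions. The slope of $m(\cdot)$ is $X\beta$. Since the indices $i$ are uniform and $R(\cdot)$ is convex,
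\begin{equation}\label{eq:model}
\EE\,m(w)\ge\tF(w)\ \ \text{for every $w$ fixed before the call}\ ,\qquad \EE\,m(0)\ge\EE R(\beta)-\bar\zeta\ .
\end{equation}
For the point $\beta$ that is returned, put $r=r(X\beta)$ and $g=X\beta-r$, and define
$$
\cL(w):=m(w)+L(r)-w^Tr\ .
$$
This function is affine with slope $g$. By \eqref{eq:model},
\begin{equation}\label{eq:upper}
\EE\,\cL(w)\ge\tD(w)\quad\text{for every $w$ fixed before the call.}
\end{equation}

\begin{prop}\label{prop:inner} The output of $\Solve$ satisfies
$$
\EE\big[\cL(w_*)-\tD(w_*)\big]+\frac\lambda2\,\EE\|g-g_*\|_\pi^2\ \le\ \delta:=\frac{32\lambda}{2^J}+\eta\ ,
$$
and both terms on the left are nonnegative.
\end{prop}

{\bf Proof.} Consider leaf $t$ of an epoch. Let $m_t(\cdot)$ be the affine function attached to $v_t$, which has slope $h_t$. Then
$$
(w_t-w_*)^Th_t=m_t(w_t+\Xi_t)-\tfrac12m_t(w_*)-\tfrac12m_t(w_*+2\Xi_t)\ .
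$$
The vectors $w_t$ and $\Xi_t$ are determined before the index $i$ of this leaf is drawn. Averaging over that index, and using the supergradient $s_*$, gives
$$
\EE_i\,m_t(w_t+\Xi_t)=\tF(w_t+\Xi_t)\le\tF(w_*)+s_*^T(w_t+\Xi_t-w_*)\ .
$$
We also have $\EE_i\,m_t(w_*+2\Xi_t)\ge\tF(w_*+2\Xi_t)$. Since $\EE\,s_*^T\Xi_t=0$, it follows that
\begin{equation}\label{eq:leaf}
\EE\,(w_t-w_*)^T(h_t-s_*)\le-\tfrac12\EE\big[m_t(w_*)-\tF(w_*)\big]+\tfrac12\EE\big[\tF(w_*)-\tF(w_*+2\Xi_t)\big]\ .
\end{equation}

Let $\Phi_\nu$ be the expectation of $\psi(X\beta)+\frac12[m(w_*)-\tF(w_*)]$ for the iterate $\beta$ after epoch $\nu$. The affine functions $m^-(\cdot)$ and $m^+(\cdot)$ before and after the epoch satisfy $\sum_tm_t=\frac{3T}2m^+-\frac T2m^-$. Substitute \eqref{eq:leaf} into Proposition \ref{prop:tree} and apply Proposition \ref{prop:noise}. The terms $\frac T{4J}\EE\,\mathcal B$ on the two sides cancel, which leaves
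$$
\frac{3T}2\Phi_\nu\le\frac T2\Phi_{\nu-1}+8\lambda+\frac{T\eta}2\ ,\qquad\text{that is,}\qquad \Phi_\nu\le\frac13\Big(\Phi_{\nu-1}+\frac{16\lambda}{2^\nu}+\eta\Big)\ .
$$
For the initial point we have $\EE\,m(y)=\tF(y)$ and $\|w_*-y\|_1\le2\lambda$, so $\EE\,m(w_*)-\tF(w_*)\le4\lambda$. Also $\psi(\cdot)\le2\lambda$ on $[-1,1]^n$. Hence $\Phi_0\le4\lambda$, and induction gives
$$
\Phi_\nu\le\frac{16\lambda}{2^\nu}+\frac\eta2\ .
$$
By \eqref{eq:bregman}, the left side in the proposition equals $\EE[m(w_*)-\tF(w_*)+\psi(X\beta)]$. As $\psi(\cdot)\ge0$, this is at most $2\Phi_J\le\delta$. Nonnegativity of the first term is \eqref{eq:upper}. \qed

{\bf Proof of Theorem \ref{thm:main}.} Until stated otherwise, expectations are conditional on $\zeta^1,\dots,\zeta^N$. Let $\cL_k(\cdot)$, $w_*^k$ and $g_*^k$ be the objects above for the $k^{\mathrm{th}}$ call to $\Solve$. Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm with weights $\pi^k$.

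{\em Step 1: the weights.} We have $|a_kg_j^k|\le1/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\cosh(S+x)\le(1+x^2)\cosh S+x\sinh S$. Therefore
$$
\sum_j\cosh S_j^k\le\Big(1+a_k(z^k)^Tg^k+a_k^2\|g^k\|_k^2\Big)\sum_j\cosh S_j^{k-1}\ .
$$
Since $e^{\|S^K\|_\infty}\le2\sum_j\cosh S_j^K$ and $\cL_k(z^k)=\cL_k(0)+(z^k)^Tg^k$, taking logarithms yields
\begin{equation}\label{eq:regret}
\sum_{k=1}^Ka_k\cL_k(0)+\|S^K\|_\infty\le\ln(2n)+\sum_{k=1}^K\big[a_k\cL_k(z^k)+a_k^2\|g^k\|_k^2\big]\ .
\end{equation}
In one iteration each $\cosh S_j$ changes by a factor of at most $e^{1/2}$ in either direction. Hence $\pi^{k-1}\le3\pi^k$ coordinatewise.

{\em Step 2: one iteration.} By the definition of $y^k$,
$$
a_k\cL_k(z^k)=A_k\cL_k(y^k)-A_{k-1}\cL_k(w^{k-1})\ .
$$
From $w_*^k=y^k+\lambda\,\pi^k\circ g_*^k$ we obtain
$$
\cL_k(y^k)=\cL_k(w_*^k)-\lambda\langle g^k,g_*^k\rangle_k\le\cL_k(w_*^k)-\tfrac{3\lambda}4\|g^k\|_k^2+\lambda\|g^k-g_*^k\|_k^2\ .
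$$
For $k\ge2$, the inequality $|xx'|\le\frac1{12}x^2+3(x')^2$ and the bound $\pi^{k-1}\le3\pi^k$ give
\begin{align*}
-\cL_k(w^{k-1})&=-\cL_k(w_*^{k-1})-\lambda\langle g^k,g^{k-1}-g_*^{k-1}\rangle_{k-1}\\
&\le-\cL_k(w_*^{k-1})+\tfrac\lambda4\|g^k\|_k^2+3\lambda\|g^{k-1}-g_*^{k-1}\|_{k-1}^2\ .
\end{align*}
For $k=1$ this term is absent, since $A_0=0$. After we add $a_k^2\|g^k\|_k^2$, the total coefficient of $\|g^k\|_k^2$ is at most $a_k^2-\lambda A_k/2\le0$. The point $w_*^{k-1}$ is fixed before the $k^{\mathrm{th}}$ call, so \eqref{eq:upper} applies to it. With Proposition \ref{prop:inner} we conclude that
\begin{equation}\label{eq:step}
\EE\big[a_k\cL_k(z^k)+a_k^2\|g^k\|_k^2\big]\le A_k\EE\tD(w_*^k)-A_{k-1}\EE\tD(w_*^{k-1})+(2A_k+6A_{k-1})\delta\ .
\end{equation}

{\em Step 3: the duality gap.} We have $S^K=A_K(X\bar\beta-\bar r)$. By \eqref{eq:model} and the convexity of $L(\cdot)$ and $R(\cdot)$, the expectation of the left side of \eqref{eq:regret} is at least $A_K(\EE P_1(\bar\beta,\bar r)-\bar\zeta)$. Sum \eqref{eq:step} over $k$ and divide by $A_K\ge K/8$ to get
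$$
\EE P_1(\bar\beta,\bar r)\le\EE\tD(w_*^K)+\frac{8\ln(2n)}K+8K\delta+\bar\zeta\ .
$$
Both $w^K$ and $w_*^K$ are gradients of the last function $\varphi(\cdot)$ at points of $[-1,1]^n$, so $\|w^K-w_*^K\|_1\le2\lambda$. As $D(\cdot)$ is $2$-Lipschitz, \eqref{eq:bias} gives $\tD(w_*^K)\le D(w^K)+4/K+\bar\zeta$. Also $8K\delta=256/2^J+8K\eta$. We now take the expectation over the $\zeta^i$, and \eqref{eq:bias} and Lemma \ref{lem:frozen} yield \eqref{eq:main}.

{\em Step 4: the cost.} A call to $\Solve$ makes $2^{J+1}-1$ oracle calls. Initialization takes $nN$ row operations. Each outer iteration takes $2n(J+1)$ row operations for its full products with $X$ and $X^T$. A node samples at most $\theta$ rows in expectation, at three row operations each. One level of one epoch has $T/(2\tau)$ nodes, so its expected cost is at most $216J^2\lambda/\rho$. There are at most $KJ^2$ such levels in the whole run, and $K\lambda=1$. \qed\medskip

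\begin{rem}\label{rem:inexact} Optimality of the oracle answers was used only in the identities $\EE_i\,m_t(w_t+\Xi_t)=\tF(w_t+\Xi_t)$ and $\EE\,m(y)=\tF(y)$. If the answers are optimal only to within an additive error $\varepsilon_0$, Proposition \ref{prop:inner} holds with $\eta+2\varepsilon_0$ in place of $\eta$, and \eqref{eq:main} gains the term $16K\varepsilon_0$. An oracle accuracy of order $\varepsilon^2/\ln(2n)$ therefore suffices. This is stricter than the accuracy of order $\varepsilon$ that the multiplicative weights method needs.
\end{rem}

\subsection{Guarantees for Constraints, Games and Lipschitz Losses}\label{sec:consequences}

The statements in this section hold at the cost given in Corollary \ref{cor:complexity}, and $M$ is again arbitrary.\medskip

\begin{cor}\label{cor:examples} The output in Corollary \ref{cor:complexity} has the following properties.
\begin{enumerate}
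\item In Example \ref{ex:feas}, with $\Lambda=1$, we have $\EE\max_j\mathrm{dist}(x_j^T\bar\beta,I_j)\le\varepsilon M$.
\item In Example \ref{ex:erm}, with $\Lambda=G$, we have $\EE[P(\bar\beta)-D(w)]\le\varepsilon GM$.
\item In general, if $D(w^\circ)=P^*$ for some $w^\circ$ with $\|w^\circ\|_1\le\Lambda/2$, then
$$
\EE\big[L(\bar r)+R(\bar\beta)\big]\le P^*+\varepsilon\Lambda M\qquad\text{and}\qquad\EE\|X\bar\beta-\bar r\|_\infty\le2\varepsilon M\ .
$$
\end{enumerate}
\end{cor}

{\bf Proof.} Parts {\it (1.)} and {\it (2.)} and the first inequality of {\it (3.)} follow from $D(w)\le P^*$ and the observations made in the examples. By the definition of $D(w^\circ)$,
$$
P^*\le L(\bar r)+R(\bar\beta)+(w^\circ)^T(X\bar\beta-\bar r)\le P_\Lambda(\bar\beta,\bar r)-\tfrac\Lambda2\|X\bar\beta-\bar r\|_\infty\ ,
$$
which gives the last inequality. \qed\medskip

\begin{cor}\label{cor:game} For the game \eqref{eq:game}, one can compute $\bar\beta$ and a probability vector $\hat w$ with
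$$
\EE\Big[\Gamma(\bar\beta)-\min_\beta\{\hat w^TX\beta+R(\beta)\}\Big]\le2\varepsilon M\ .
$$
\end{cor}

{\bf Proof.} Use the variable $(\beta,t)$ with $t\in[-M,M]$, the rows $(x_j,-1)$, and the function $R(\beta)+t$. Let every loss be the indicator of $[-2M,0]$. Assumption \ref{ass:main} holds with $2M$ in place of $M$, and one call to the new oracle is one call to the old one. Apply Corollary \ref{cor:complexity} with $\Lambda=1$. Since $\bar r\le0$, the penalized primal value is
$$
R(\bar\beta)+\bar t+\|X\bar\beta-\bar t\mathbf 1-\bar r\|_\infty\ \ge\ \Gamma(\bar\beta)\ .
$$
Let $w_+$ and $w_-$ be the positive and negative parts of $w$. The dual value is
$$
F(w)-M|1-\mathbf 1^Tw|-2M\|w_-\|_1\ ,
$$
where $F(\cdot)$ refers to the original $X$ and $R(\cdot)$. Put $\hat w=w_+/\|w_+\|_1$, or take any probability vector if $w_+=0$. Then
$$
\|\hat w-w\|_1\le\|w_-\|_1+\big|1-\|w_+\|_1\big|\le2\|w_-\|_1+|1-\mathbf 1^Tw|\ .
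$$
Since $F(\cdot)$ is $M$-Lipschitz in the $\ell_1$ norm, the dual value is at most $F(\hat w)$. \qed

The gap in Corollary \ref{cor:game} is nonnegative. When $R(\cdot)$ can be evaluated, the gap can be computed with $2n$ row operations and one oracle call. By Markov's inequality, repeating the method until the gap is at most $4\varepsilon M$ gives a certified solution after at most two runs in expectation.

\section{Comparison with Deterministic Methods}\label{sec:lower}

We now show that the saving cannot be obtained deterministically. The lower bound holds in the following model.\medskip

\begin{mydef}\label{def:model} A {\em row-access method} knows $n$, $M$ and the losses, and does not inspect the coordinates of vectors in $\RR^p$. It may adaptively perform two kinds of steps:
\begin{enumerate}
\item an {\em oracle call}, in which it chooses any $w\in\RR^n$ and stores $\loo(X^Tw)$;
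\item a {\em measurement}, in which it chooses any $w\in\RR^n$ and any linear combination $\beta$ of stored answers, and learns the number $w^TX\beta$.
\end{enumerate}
Its output is a convex combination of stored answers. All other computation is free.
\end{mydef}

Algorithm \ref{al:outer} and the multiplicative weights method are row-access methods. The row operation $x_j^T\beta$ is the measurement with $w=e_j$. The model is generous in two respects: it charges nothing for forming $X^Tw$, and it charges one unit for a measurement that involves all $n$ rows.\medskip

\begin{thm}\label{thm:lower} Let $k\ge1$ and $n\ge8k$. Consider a deterministic row-access method that always stops after at most $n/8$ oracle calls and fewer than $k\lfloor n/4\rfloor$ measurements. There is a feasible instance of Example \ref{ex:feas}, with $M=1$ and all $I_j=\{0\}$, on which its output satisfies
$$
\|X\beta\|_\infty\ge\frac1{\sqrt{2k}}\ .
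$$
In particular, for $\varepsilon\le1/2$ and $n\ge2/\varepsilon^2$, a deterministic row-access method that guarantees accuracy $\varepsilon$ with at most $n/8$ oracle calls needs $\Omega(n/\varepsilon^2)$ measurements.
\end{thm}

{\bf Proof.} We use a resisting oracle in the sense of \cite{ny}. Let $Q$ be the unit simplex in $\RR^{k+1}$, with the oracle that returns the optimal vertex of lowest index. We construct the columns $h^1,\dots,h^{k+1}$ of $X$ in phases. A phase ends after $\lfloor n/4\rfloor$ measurements, or when the method stops.

During phase $i$, the columns $h^1,\dots,h^{i-1}$ have been fixed, and we answer as if all other columns were zero. By the tie-breaking rule, every stored answer is then one of $e_1,\dots,e_i$. At the end of the phase, consider the set of $h\in[-1,1]^n$ that are orthogonal to
\begin{itemize}
\item the vectors $w$ of all oracle calls made so far,
\item the vectors $w$ of the measurements made in this phase, and
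\item the columns $h^1,\dots,h^{i-1}$.
\end{itemize}
These are at most $n/8+n/4+n/8=n/2$ homogeneous equations. The set is a nonempty polytope, and we let $h^i$ be one of its vertices. At least $n/2$ coordinates of $h^i$ equal $\pm1$, so $\|h^i\|_2^2\ge n/2$.

The method stops in some phase $i^*\le k$. We fix $h^{i^*}$ as above and set the remaining columns to zero. The instance is feasible, because $Xe_{k+1}=0$.

All answers are consistent with this instance. An oracle call in phase $i$ has $w^Th^m=0$ for every $m\ge i$. A measurement in phase $i$ involves only the columns $h^1,\dots,h^i$, and it has $w^Th^i=0$.

The output $\beta$ lies in the convex hull of $e_1,\dots,e_{i^*}$. Since the columns are orthogonal,
$$
\|X\beta\|_\infty^2\ge\frac1n\|X\beta\|_2^2=\frac1n\sum_{i\le i^*}\beta_i^2\|h^i\|_2^2\ge\frac1{2k}\ .
$$
For the last statement of the theorem, take $k=\lfloor1/(4\varepsilon^2)\rfloor$. \qed

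Using the rows $\pm x_j$ gives the same bound for games. Table \ref{tab:compare} collects the results for Examples \ref{ex:feas} and \ref{ex:game}, in the regime where $n$ is at least a fixed power of $1/\varepsilon$.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}\hline
Method & Oracle calls & Row operations\\ \hline\hline
Multiplicative weights \cite{pst,fs,ahk} & $O(\varepsilon^{-2}\log n)$ & $O(n\varepsilon^{-2}\log n)$\\ \hline
Any deterministic row-access method & at most a constant fraction of $n$ & $\Omega(n\varepsilon^{-2})$\\ \hline
Algorithm \ref{al:outer} & $O(\varepsilon^{-2}\log n)$ & $O(n\varepsilon^{-1}\log^4(n/\varepsilon))$\\ \hline
\end{tabular}
\caption{Cost of accuracy $\varepsilon M$ over a general convex set given by a linear optimization oracle. The constant fraction in the second row is that of Theorem \ref{thm:lower}.}\label{tab:compare}
\end{table}

\begin{rem} We have not proved that $n/\varepsilon$ row operations are necessary for randomized methods. Nor do our bounds recover the better dependence on the width that is known for packing and covering problems \cite{pst}. The constants in Algorithms \ref{al:outer} and \ref{al:inner} were chosen for the proof, and we make no claim about their practical performance.
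\end{rem}

\appendix
\section{Appendix}

\subsection{Properties of the Smoothed Losses}\label{app:envelope}

Completing the square in \eqref{eq:phi} shows that, up to a shift of the argument and an additive constant, $\varphi_j(\cdot)$ is the Moreau envelope of $l_j(\cdot)$ with parameter $1/(\lambda\pi_j)$. It is therefore convex and differentiable on $\RR$, its derivative is given by \eqref{eq:gradphi}, and this derivative is $\lambda\pi_j$-Lipschitz \cite[Chapter 12]{bc}. The standard two-sided bound for smooth convex functions \cite[Theorem 2.1.5]{nesterovbook}, summed over $j$, gives
\begin{equation}\label{eq:cocoercive}
\frac1{2\lambda}\sum_{j=1}^n\frac{\big(\dot\varphi_j(s_j)-\dot\varphi_j(s_j')\big)^2}{\pi_j}\ \le\ B(s,s')\ \le\ \frac\lambda2\|s-s'\|_\pi^2\ .
\end{equation}

\subsection{Sampling the Rows}\label{app:sampling}

The set $\mathcal I$ can be drawn without visiting all $n$ indices. The vector $q$ depends only on $\pi$ and $\tau/T$, so it takes at most $J$ values during a call to $\Solve$. For each of them, list the indices with $q_j=1$, and assign to the other indices consecutive intervals of lengths $-\ln(1-q_j)$. This takes $O(nJ)$ scalar operations per call.

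At a node, take the listed indices together with those whose intervals contain a point of a unit-rate Poisson process. These events are independent and have the required probabilities. Starting from the end of the last selected interval, the next selected index is found with one exponential random variable and one binary search. A node thus takes $O((1+|\mathcal I|)\log 2n)$ scalar operations.

\end{document}
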